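\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}

\title{A sharp threshold for the evolution of trust\\ on weighted networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the three-strategy trust game, a unit investment pays $R_T$ to each side if the trustee is trustworthy, whereas an untrustworthy trustee keeps $R_U>R_T$. Replicator equations predict that investors disappear, both in well-mixed populations and on regular graphs. We ask whether any static network can prevent this under weak selection, without reputation, reward or punishment. We consider undirected weighted networks of large degree, meaning that each neighbor holds a small share of a player's contacts. Payoffs are averaged, initial strategies are random, and updating is by pairwise comparison, imitation or death-birth. We prove that the answer changes at $R_U=2R_T-1$. Below this value, for every sufficiently small selection strength, there are networks that eliminate untrustworthy trustees with probability arbitrarily close to one, even when they start as an overwhelming majority. Investors and trustworthy trustees then coexist for a time exponential in the population size. Above this value, untrustworthy trustees take over more often than under neutral drift on every network of sufficiently large degree, throughout a range of selection strengths that does not depend on the network. Thus some such network can defeat untrustworthiness when the gain from betrayal is below the joint net gain from honest trade, and none can when it is above.
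\end{abstract}

\section{Introduction}

The trust game models an exchange in which one side has to move first~\cite{berg}. An investor hands over a stake, the stake grows, and a trustee decides whether to share the proceeds. A selfish trustee shares nothing, so investing does not pay, although both sides would profit from an honest exchange.

Evolutionary graph theory asks whether population structure can resolve dilemmas of this kind. On regular graphs, pair approximation gives a replicator equation with a transformed payoff matrix~\cite{ohtsuki}. Related limits have been proved for lattices~\cite{cdp} and for other large graphs under spatial conditions~\cite{chenrep}. On an arbitrary fixed network, fixation probabilities can be computed to first order in the selection strength~\cite{chen,allen,mcavoy}. That expansion applies in a range that depends on the network. It therefore does not say what the best network can achieve at a given small selection strength.

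Abbass, Greenwood and Petraki~\cite{abbass} introduced an evolutionary trust game with investors, trustworthy trustees and untrustworthy trustees. Simulations of its multiplayer form found that networks can promote trust~\cite{chica}. For games in which everyone plays both roles, the reported effect of a network ranges from slight to substantial, depending on the payoffs~\cite{kumar,lim}. Wang~\cite{wang} formulated the two-player version of the three-strategy game and solved its replicator equations on regular graphs under four updating rules. In each case, untrustworthy trustees invade the mixture of the other two strategies and investors die out. The usual benefit of a network is missing because players with equal strategies earn nothing from each other.

This leaves open whether the collapse belongs to the game or to the networks examined. We answer this for weighted networks of large degree under three of the four rules, away from one boundary line of payoffs. If $R_U<2R_T-1$, some networks eliminate untrustworthy trustees under arbitrarily weak selection and then sustain trade (Theorem~\ref{thm1}). If $R_U>2R_T-1$, every network of large degree favors untrustworthy trustees under weak selection, uniformly in its size and shape (Theorem~\ref{thm2}). Both results concern the exact stochastic process.

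The closest earlier constructions are amplifiers for one-trait or two-strategy competition. They include weighted amplifiers of constant selection~\cite{pavlo}, amplifiers of cooperation under strong selection~\cite{svoboda}, and weighted networks that favor cooperation under birth-death updating~\cite{chowdhury}. We borrow the use of widely separated weights from this literature, and the idea of assembling a population from gadgets from~\cite{ibsen}. That drift can reverse deterministic selection is also known in other models~\cite{constable}. To our knowledge, the mechanism used here, in which investors mediate between the two kinds of trustee, and the threshold it attains are new.

\section{Model}

\subsection{Trust game}

A player is an investor ($I$), a trustworthy trustee ($T$) or an untrustworthy trustee ($U$). With a unit stake and strategies in this order, the payoff matrix of~\cite{wang} is
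\begin{equation}
A=[a_{sj}]=\begin{pmatrix}0&R_T-1&-1\\ R_T&0&0\\ R_U&0&0\end{pmatrix},\qquad 1<R_T<R_U .
\end{equation}
Strategy $U$ weakly dominates $T$. The further condition $R_U<2R_T$ of~\cite{wang} is not needed below. The line $R_U=2R_T-1$ divides the range it allows into two nonempty parts.

\subsection{Evolutionary dynamics}

A \emph{network} is a finite connected graph with symmetric weights $w_{yz}\ge0$ and no loops. Put $w_y=\sum_z w_{yz}$ and $p_{yz}=w_{yz}/w_y$. The network has \emph{degree at least $k$} if $p_{yz}\le 1/k$ for all $y,z$. For unweighted graphs this is the usual minimum degree.

Let $\xi_y$ be the strategy at vertex $y$. Its payoff and fitness are
\begin{equation}
f_y=\sum_z p_{yz}\,a_{\xi_y\xi_z},\qquad F_y=e^{\delta f_y},
\end{equation}
where $\delta>0$ is the selection strength. In continuous time, $y$ copies $z$ at a rate $r_{yz}$ given in Section~\ref{rules}. There is no mutation, so one strategy eventually takes over. We write $\rho_s$ for the probability that this strategy is $s$.

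A \emph{random start} with frequencies $\x=(x_I,x_T,x_U)$ assigns strategies independently with law $\x$. Without selection it gives $\rho_s=x_s$ on every network. The network is chosen before the strategies are drawn.

\section{The well-mixed population}

The replicator equation is $\dot x_s=x_s((A\x)_s-\phi)$, with mean payoff
\begin{equation}\label{phi}
\phi=x_I\,[(2R_T-1)x_T+(R_U-1)x_U].
\end{equation}
On the $IT$-edge, the dynamics is attracted to
\begin{equation}
\x^{(IT)}=(x^*,1-x^*,0),\qquad x^*=\frac{R_T-1}{2R_T-1},\qquad\text{where }\ \phi=\phi^*=\frac{R_T(R_T-1)}{2R_T-1}.
\end{equation}
This point is a saddle~\cite{wang}. Indeed, $\frac{d}{dt}\log(x_U/x_T)=(R_U-R_T)x_I$, so $U$ gains on $T$ whenever investors are present.

Comparing $U$ with the whole population gives a different picture:
\begin{equation}\label{key}
(A\x)_U-\phi=x_I\,[R_Ux_I+(R_U-2R_T+1)x_T+x_U].
\end{equation}
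If $R_U>2R_T-1$, the frequency of $U$ never falls. If $R_U<2R_T-1$, it falls while a few investors spread among mostly trustworthy trustees. In a well-mixed population this is a passing effect, since $T$ loses ground even faster. We show that it decides what a network can achieve.

\section{The structured population}

\subsection{Updating rules}\label{rules}

The pairwise comparison (PC), birth-death (BD), imitation (IM) and death-birth (DB) rules are
\begin{equation}
r_{yz}=\begin{cases}
2p_{yz}F_z/(F_y+F_z),&\text{PC},\\[2pt]
p_{zy}F_z,&\text{BD},\\[2pt]
w_{yz}F_z\big/\big(\hat w_yF_y+\sum_v w_{yv}F_v\big),&\text{IM},\\[2pt]
w_{yz}F_z\big/\sum_v w_{yv}F_v,&\text{DB}.
\end{cases}
\end{equation}
Under IM, a player gives itself the weight $\hat w_y=\max_z w_{yz}$ of its strongest tie, which is the usual rule on unweighted graphs. Under the other rules we put $\hat w_y=0$. The fixation probabilities are those of the corresponding discrete-time processes.

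\subsection{A network that removes untrustworthy trustees}

We outline the construction here and give it in full in Appendix~\ref{appA}. Its slow parts are \emph{cells}, which are small cliques with heavy edges. A cell is nearly always monomorphic and changes almost neutrally. Cells are connected through \emph{gates}, which are large cliques with light edges. A gate follows a replicator equation with immigration from its cells, and the cells occasionally copy it.

Three cells, two \emph{keepers} and one \emph{candidate}, feed a gate called the \emph{filter}. The filter is tuned so that investors can live in it only if both keepers are $T$. If the candidate is then $U$, Eq.~(\ref{key}) makes the filter return less $U$ than it receives. The filter also returns less $T$, and investors make up the difference. However, a cell that turns into $I$ is quickly restored from a keeper by a \emph{repair gate}. Since investors are produced only when both keepers are $T$, they are always converted back into $T$. The losses of $T$ are thus refunded, and those of $U$ are not.

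Many such triples together eliminate $U$. A large, lightly attached population then inherits the result and trades.

\subsection{Results}

\begin{theorem}\label{thm1}
Let $R_U<2R_T-1$ and $k\ge2$, and let the rule be PC, IM or DB. There is $\delta_1>0$, depending only on the payoffs and $k$, with the following property. For every $\delta\in(0,\delta_1)$ and $\varepsilon\in(0,1/2)$, there are $c>0$ and weighted networks of degree at least $k$, with arbitrarily large size $N$, such that from every random start with $x_I,x_T\ge\varepsilon$:
\begin{enumerate}
\item[(a)] With probability at least $1-\varepsilon$, no $U$-player is left at time $N$. In particular, $\rho_U\le\varepsilon$.
\item[(b)] For each $t\in[N,e^{cN}]$, with probability at least $1-\varepsilon$, the strategy frequencies at time $t$ are within $\varepsilon$ of $\x^{(IT)}$ and the mean payoff is within $\varepsilon$ of $\phi^*$.
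\end{enumerate}
\end{theorem}

The converse allows any \emph{exchangeable} initial law, that is, one invariant under permutations of the vertices. This includes random starts and fixed numbers of players placed uniformly at random. For distinct $y,z$, let $x_U=\Pr(\xi_y=U)$ and $x_{IU}=\Pr(\xi_y=I,\ \xi_z=U)$ at time zero.

\begin{theorem}\label{thm2}
Let $R_U>2R_T-1$. There are $k_0$ and $\delta_0>0$, depending only on the payoffs, with the following property. Under PC, IM or DB, for every weighted network of degree at least $k_0$, every $\delta\in(0,\delta_0)$ and every exchangeable initial law,
\begin{equation}
\rho_U\ \ge\ x_U+\frac{\delta}{12}\,\min\{1,\ R_U-2R_T+1\}\,x_{IU}.
\end{equation}
The same holds under BD if all the $w_y$ are equal.
\end{theorem}

The proofs are in Appendices~\ref{appA} and~\ref{appB}. Consider a random start containing all three strategies, one of the rules PC, IM and DB, a sufficiently large $k$, and then a sufficiently small $\delta$. Over all networks of degree at least $k$, the theorems give
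\begin{equation}
\inf\rho_U=0\quad\text{if }R_U<2R_T-1,\qquad\qquad \inf\rho_U>x_U\quad\text{if }R_U>2R_T-1.
\end{equation}

\section{Discussion}

\subsection{The $IT$-edge}

Wang~\cite{wang} found that regular graphs leave the equilibrium on the $IT$-edge unstable and move it away from the best mix of investors and trustees. The networks of Theorem~\ref{thm1} bring almost the whole population to the well-mixed point $\x^{(IT)}$, even from starts dominated by $U$. The parameters $R_T=1.8$, $R_U=2$ used in~\cite{wang} lie in this regime. Our networks are far from regular, so the two findings do not conflict.

The threshold has a direct economic meaning. An honest exchange leaves the two players with a joint net gain of $(R_T-1)+R_T$, whereas a betrayer takes $R_U$. The prosociality condition $R_U<2R_T$ says that honesty creates more total value than betrayal. Theorem~\ref{thm2} shows that this is not enough on networks of large degree. To overcome $U$, the honest pair must together gain at least as much as the betrayer alone.

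\subsection{The $TU$-edge}

Without investors, $T$ and $U$ are neutral. With investors, a first-order calculation never ranks $T$ above $U$, on any network. To see this under PC, IM or DB, note that the first-order drift of strategy $s$, weighted by reproductive value, is an average of terms
\[
a_{\xi_y\xi_z}\big(\mathbf 1\{\xi_y=s\}-\mathbf 1\{\xi_v=s\}\big),
\]
where $z$ is a partner and $v$ a competitor of $y$ (see Appendix~\ref{appB}). Under neutral dynamics from a random start, distinct ancestors carry independent strategies. The term vanishes if $y$ shares its ancestor with $z$ or $v$. The two remaining cases give, as in the structure-coefficient theorem~\cite{tarnita},
\[
\rho_s=x_s+\delta x_s\Big[\Lambda_1\big((A\x)_s-\phi\big)+\Lambda_2\sum_jx_j(a_{sj}-a_{js})\Big]+O(\delta^2),\qquad \Lambda_1,\Lambda_2\ge0 .
\]
Hence $\rho_U/x_U-\rho_T/x_T=\delta x_I[\Lambda_1(R_U-R_T)+\Lambda_2R_U]+O(\delta^2)$.

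The error term here depends on the network. Theorem~\ref{thm1} shows that below the threshold it can overturn the conclusion for arbitrarily small $\delta$. The reason is that our networks contain both cliques much smaller than $1/\delta$, where drift dominates, and cliques much larger than $1/\delta$, where selection dominates.

\section{Conclusion}

Under weak selection and PC, IM or DB updating, weighted networks of large degree can sustain trust without any added incentive when $R_U<2R_T-1$. When $R_U>2R_T-1$, none of them holds untrustworthy trustees down even to their neutral chance of taking over.

Theorem~\ref{thm1} is an existence result. It uses weights on very different scales, and we have not estimated the size it requires. We do not know whether unweighted or regular graphs can do the same. The case $R_U=2R_T-1$, the converse for small degree, and BD updating on networks with unequal $w_y$ are also not settled here.

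\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm1}}\label{appA}

Put $\kappa=2R_T-1-R_U>0$ and $K=k+1$. Constants in $O(\cdot)$ depend only on the payoffs unless stated otherwise, and those in $O_k(\cdot)$ may also depend on $k$. We use two standard limit theorems.

\emph{Averaging}~\cite{kurtz73}. Let $L_\tau=L_0+\tau L_1+o(\tau)$ be Markov generators on a finite set, and let $\Pi=\lim_{t\to\infty}e^{tL_0}$. Then $e^{tL_\tau/\tau}\to\Pi e^{t\Pi L_1\Pi}$ as $\tau\to0$, for each $t>0$. The limit is a chain on the closed classes of $L_0$. It starts in the class into which $L_0$ is absorbed. Its rates are found by averaging $L_1$ over the stationary law of the current class and then letting $L_0$ absorb the result.

\emph{Law of large numbers}~\cite{kurtz70}. Suppose the frequencies in a population of size $n$ make jumps of size $1/n$, at rates which, divided by $n$, converge uniformly to Lipschitz functions. Then they converge in probability to the solution of the associated differential equation, uniformly on bounded time intervals and in the starting point. Consequently, limits of stationary laws are invariant measures of that equation.

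\subsection{Cells and gates}

The network depends on a small parameter $\tau$ and has three kinds of parts.
\begin{itemize}
\item A \emph{cell} is a complete graph on $K$ vertices with unit weights.
\item A \emph{link} of strength $\nu$ joins two cells by all $K^2$ edges, each of weight $\tau\nu/K^2$.
\item A \emph{gate} of strength $\lambda$ is a complete graph on $n$ vertices with edge weights $\tau\lambda/(\delta n(n-1))$. An \emph{input} $\theta$ at a cell joins every gate vertex to every vertex of that cell with weight $\tau\lambda\theta/(nK)$.
\end{itemize}
For a gate vertex, this cell weighs $\delta\theta$ times as much as the rest of the gate. Our inputs are bounded, so the network has degree at least $k$ when $\delta,\tau$ are small and $n$ is large.

All rates are smooth in $\tau$ at $\tau=0$. There the cells evolve in isolation and become monomorphic, with fitness $1$. We call the strategy of such a cell its \emph{color}. The gates keep moving, at rates independent of $\lambda$. Given the colors, each gate has a unique stationary law, because from any state all its vertices can copy one fixed attached cell.

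Fix the colors. Let $\theta_s$ be the total input of a gate at cells of color $s$, and let $m=\sum_s\theta_s$. Let $\x$ be the frequencies in the gate. As $n\to\infty$, an $s$-player in the gate has payoff $(A(\x+\delta\theta))_s/(1+\delta m)$, and we denote its fitness by $F_s$. A $j$-player switches to $s$ at rate $x_s\alpha_{js}+\delta\theta_s\beta_j$, where
\begin{align*}
\text{PC:}&\quad \alpha_{js}=\frac{2F_s}{(1+\delta m)(F_j+F_s)},& \beta_j&=\frac{2}{(1+\delta m)(F_j+1)},\\
\text{IM, DB:}&\quad \alpha_{js}=F_s\beta_j,& \beta_j&=\frac1{\sigma F_j+\sum_l x_lF_l+\delta m}.
\end{align*}
Here $\sigma=0$ for DB, and $\sigma$ is $\delta/K$ times the largest input for IM. In every case,
\[
\beta_j=1+O(\delta),\qquad \alpha_{js}-\alpha_{sj}=\delta\big((A\x)_s-(A\x)_j\big)+O(\delta^2).
\]
With $\bar\beta=\sum_jx_j\beta_j$, the limiting equation is therefore
\begin{equation}\label{ode}
\dot x_s=\delta\,(x_sg_s+\theta_s\bar\beta),\qquad g_s=(A\x)_s-\phi-m+O(\delta).
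\end{equation}
Explicitly, with $0\le\phi\le(2R_T-1)x_I$,
\begin{align}
g_I&=(R_T-1-m)-(R_T-1)x_I-R_Tx_U-\phi+O(\delta),\label{gI}\\
g_U&=-m+x_I\,[R_Ux_I-\kappa x_T+x_U]+O(\delta).\label{gU}
\end{align}
If $\theta_I=0$ and $x_I=0$, all fitnesses equal $1$, and the equation is exactly $\dot x_s=\delta\bar\beta(\theta_s-mx_s)$. The only invariant measure on $\{x_I=0\}$ is then the point mass at $\theta/m$.

A \emph{seed} is an input equal to a small parameter $\zeta$. Fix a small $b>0$, depending only on the payoffs, and put
\[
m_0=R_T-1-b,\qquad a=b/(2R_T).
\]
We use two types of gate.
\begin{itemize}
\item A \emph{repair gate} has input $R_T-\frac12$ at its \emph{target} cell and a seed at its \emph{model} cell.
\item A \emph{filter} has input $m_0(1-a)/2$ at each of two \emph{keeper} cells, input $m_0a$ at a \emph{candidate} cell, and a seed at each of $D$ \emph{store} cells.
\end{itemize}
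Let $n\to\infty$ and then $\zeta\to0$. Do so along subsequences such that, for each gate type and each of the finitely many colorings of its cells, the stationary law converges to a measure $\mu$. This measure is invariant for Eq.~(\ref{ode}) with $\zeta=0$. It has three properties.
\begin{itemize}
\item[(P1)] Where a coordinate attains its maximum or minimum on the support of $\mu$, its time derivative vanishes.
\item[(P2)] If no attached cell has color $s$, then $x_s=0$ on the support.
\item[(P3)] If some attached cell, possibly attached by a seed, has color $s$, then $\int g_s\,d\mu\le0$.
\end{itemize}
Property (P1) holds because the support of an invariant measure consists of complete orbits. Property (P2) holds already for finite $n$. For (P3), take $\zeta>0$. Then $\theta_s>0$, so (P1) keeps $x_s$ away from zero on the support of any invariant measure. The derivative of $\log x_s$ has mean zero, so the mean of $g_s$ equals that of $-\theta_s\bar\beta/x_s$, which is negative. Now let $\zeta\to0$.

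\begin{lemma}\label{gates}
For $b$ small enough, there is $c_0>0$ such that the following hold for all sufficiently small $\delta$. None of these choices depends on $D$ or $k$.
\begin{enumerate}
\item[(i)] If the target of a repair gate is a trustee, $\mu$ is the point mass at the target's color. If the target is $I$, only $I$ and the model's color occur, and the latter has positive mean frequency.
\item[(ii)] Suppose the keepers and candidate of a filter are trustees, and let $u=\theta_U/m_0$ at $\zeta=0$.
\begin{itemize}
\item If all three are $T$, then $x_U=0$ on the support.
\item If a keeper is $U$, or no store is $I$, then $\mu$ is the point mass at $(0,1-u,u)$.
\item If the keepers are $T$, the candidate is $U$ and some store is $I$, then $0<\int x_U\,d\mu\le a-c_0$.
\end{itemize}
\item[(iii)] If some store of a filter is $T$, then $\mu$ is not the point mass at the $I$-vertex.
\end{enumerate}
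\end{lemma}

\begin{proof}
(i) If the target is a trustee, then $\theta_I=0$, and Eq.~(\ref{gI}) gives $g_I\le-\frac12+O(\delta)<0$. By (P1), $x_I=0$ on the support, so $\mu$ is the point mass at $\theta/m$. Suppose the target is $I$. By (P2), only $I$ and the model's color $s$ occur. If $s$ is a trustee, then $g_s=R_s-m+O(\delta)>0$ at the $I$-vertex. By (P3), $\mu$ is not concentrated there. The same argument proves (iii).

(ii) Take $\delta\le b^2$. Here $\theta_I=0$ and
\begin{equation}\label{gIb}
g_I=b-(R_T-1)x_I-R_Tx_U-\phi+O(\delta).
\end{equation}
Applying (P1) at the maximum of $x_I$ gives $x_I\le2b/(R_T-1)$ on the support. Hence $g_U=-m_0+O(b)$ there. Applying (P1) at the two extremes of $x_U$ gives $x_U=u(1+O(b))$ on the support. This settles the case $u=0$.

If a keeper is $U$, then $u\ge(1-a)/2$. Thus $g_I<0$ on the support, and $x_I=0$ by (P1). If no store is $I$, then $x_I=0$ by (P2). In both cases $\mu$ is the point mass at $\theta/m_0$.

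In the last case $u=a$, so $g_I\ge b/2-O(b^2)-3R_Tx_I$ on the support. By (P3), $\int x_I\,d\mu\ge b/(7R_T)$. On the support we also have $x_U\ge a/2$, and the bracket in Eq.~(\ref{gU}) is $-\kappa+O(b)\le-\kappa/2$. Since $\int\dot x_U\,d\mu=0$,
\[
m_0\int x_U\,d\mu\ \le\ m_0a-\frac\kappa2\cdot\frac a2\cdot\frac b{7R_T}+O(\delta).
\]
The claim follows for small $\delta$.
\end{proof}

\subsection{Elimination of $U$}

\begin{proposition}\label{core}
There is $\delta_1>0$, depending only on the payoffs and $k$, with the following property. For all $\delta\in(0,\delta_1)$ and $\varepsilon,\varepsilon'>0$, there are a network $G_0$ of degree at least $k$ and a time $t_0$ such that, from every random start with $x_I,x_T\ge\varepsilon$, all players are $T$ at time $t_0$ with probability at least $1-6\varepsilon'$.
\end{proposition}

\begin{proof}
The network has $D$ stores and $C$ \emph{clusters}. A cluster consists of two keepers, a candidate, a filter of strength $1$, and three repair gates of strength $\lambda$. All filters use the same $D$ stores. Each keeper is the target of a repair gate whose model is the other keeper. The candidate is the target of a repair gate whose model is the first keeper. The first keepers of any two clusters are joined by a link of strength $\nu$. Each store is joined to the first keeper of cluster~1 by a link of strength $\nu\nu'$.

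We pass through a sequence of limiting chains. In each of them the all-$T$ state is absorbing.

\emph{Step 1: $\tau\to0$.} At $\tau=0$ the closed classes are indexed by the colorings of the cells, so averaging gives a chain on colorings. A cell changes color when one of its vertices copies an outside player and this strategy takes over the isolated cell.

Up to a common constant factor, a cell acquires a new color $s$ at rate $\nu\omega$ through each link of strength $\nu$ to an $s$-cell. It does so at rate $\lambda\theta\,\E[x_s\omega]$ through each gate of strength $\lambda$ with input $\theta$ at that cell, where the expectation is stationary.

The number $\omega$ is a product of two factors. The first is $K$ times the fixation probability in the isolated cell. The second is $F$ for IM and DB, and $2F/(1+F)$ for PC, where $F$ is the fitness of the copied player. Thus $\omega=1+O_k(\delta)$. Moreover, $\omega=1$ for a change between $T$ and $U$ with $F=1$.

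\emph{Step 2: $n\to\infty$, then $\zeta\to0$.} The rates converge. Stationary expectations become integrals against $\mu$, and cells no longer change through seeds.

\emph{Step 3: $\lambda\to\infty$.} By Lemma~\ref{gates}(i), repair gates have only one effect: a cell of color $I$ whose model is a trustee takes the model's color, at a rate proportional to $\lambda$. By averaging, these repairs become instantaneous. Each cluster is then either \emph{active}, with no $I$-cell, or \emph{dormant}, with both keepers $I$. An active cluster stays active.

\emph{Step 4: a single cluster.} Set $\nu=0$ in the chain of Step~3. The stores are frozen and the clusters are independent. If some store is $T$, Lemma~\ref{gates}(iii) shows that dormant clusters eventually become active.

Write the state of an active cluster with the candidate last. By Lemma~\ref{gates}(ii), $TTT$ and $UUU$ are absorbing; in $TTT$, any $I$-cell is repaired to $T$. In the six other states, each cell changes between $T$ and $U$ at a positive rate, so these states communicate. We compute the drift of the number of $U$-cells in them.

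Suppose a keeper is $U$ or no store is $I$. A $T$-cell with input $\theta$ changes at rate $\theta u$, and a $U$-cell at rate $\theta(1-u)$. The drift is
\[
m_0(1-u)u-m_0u(1-u)=0 .
\]
In the remaining case, the state is $TTU$ and some store is $I$. Put $\bar x_U=\int x_U\,d\mu$. Every cell that turns into $I$ is repaired to $T$, so the drift is
\[
m_0(1-a)\bar x_U-m_0a(1-\bar x_U)+O_k(\delta)\ \le\ -m_0c_0+O_k(\delta).
\]
We choose $\delta_1$ so that this is negative.

Let $\psi_U$ be the probability that $UTT$ ends in $UUU$, and $\psi_T$ the probability that $TUU$ ends in $TTT$. By optional stopping,
\begin{equation}\label{psi}
\psi_U\le\tfrac13\le\psi_T,\qquad\text{with strict inequalities if some store is }I.
\end{equation}
These numbers depend on the colors of the stores, but not on $C$.

\emph{Step 5: $\nu\to0$.} Apply averaging again, and suppose some store is initially $T$. In the limiting chain, every cluster has a single color, $T$ or $U$. Through links between clusters, the number $j$ of $T$-clusters rises at rate $j(C-j)\psi_T$ and falls at rate $j(C-j)\psi_U$. A store copies cluster~1 at rate $\nu'\omega$. A store of trustee color $s$ converts cluster~1 to $s$ at rate $\nu'\psi_s$. A store of color $I$ cannot convert it, because the keeper is repaired at once.

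Initially, each cell consists entirely of $I$-players with probability at least $p=\varepsilon^K$, and likewise for $T$, independently across cells. Choose $D$ so that the stores include both $I$ and $T$ with probability at least $1-\varepsilon'$. Let $r<1$ be the maximum of $\psi_U/\psi_T$ over store colorings that include $I$.

The initial value of $j$ is at least the number of clusters whose cells begin with $T$-players only. This number is independent of the stores and dominates a binomial variable with parameters $C$ and $p^3$. When $\nu'=0$ and the stores include $I$ and $T$, the gambler's ruin bound shows that $j$ reaches $0$ with probability at most
\[
\E\,r^{j}\le\big(1-p^3(1-r)\big)^C .
\]
Choose $C$ so that this bound and $D/(3C)$ are both below $\varepsilon'$. Choose a time by which $j$ is absorbed with probability at least $1-\varepsilon'$ when $\nu'=0$. Then choose $\nu'>0$ so that, with probability at least $1-\varepsilon'$, no store link acts before that time. With probability at least $1-4\varepsilon'$, all clusters are then $T$.

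Let $Z$ count the cells that are not $T$, so that $Z\le D$ at this moment. By Eq.~(\ref{psi}), $Z$ is a supermartingale, as the contributions to its drift are:
\begin{itemize}
\item $3j(C-j)(\psi_U-\psi_T)\le0$ from links between clusters;
\item $\nu'(3\psi_U-1)\le0$ from each $U$-store when cluster~1 is $T$;
\item $\nu'(1-3\psi_T)\le0$ from each $T$-store when cluster~1 is $U$;
\item a nonpositive amount from each $I$-store.
\end{itemize}
The color of cluster~1 can always spread to every cell, so the chain ends in all-$T$ or all-$U$. The latter now has probability at most $D/(3C+D)<\varepsilon'$.

Hence the last chain is all-$T$ at some finite time with probability greater than $1-5\varepsilon'$. Each limit above holds from each of finitely many initial states. We may therefore choose $\nu$, $\lambda$, $\zeta$, $n$ and $\tau$, in this order, at a total further cost below $\varepsilon'$.
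\end{proof}

\subsection{Persistence of trade}

We need the following elementary bound.

\begin{lemma}\label{barrier}
Let $X$ make jumps $\pm1/M$ at total rate at most $2M$, and suppose its drift is at least $d>0$ whenever $X\in[\alpha,\beta]$, where $\alpha<\beta$. If $X$ starts at or above $\beta$, then for large $M$ it stays above $\alpha$ until time $e^{cM}$, except with probability $e^{-cM}$. Here $c>0$ depends only on $d$ and $\beta-\alpha$. The same holds up to any stopping time before which the drift condition is valid.
\end{lemma}

\begin{proof}
With $\vartheta=\min\{1,d/2\}$, the process $e^{-\vartheta MX}$ is a supermartingale inside $[\alpha,\beta]$. Each excursion below $\beta$ thus reaches $\alpha$ with probability at most $e^{\vartheta-\vartheta M(\beta-\alpha)}$. Excursions begin at rate at most $2M$. A union bound finishes the proof.
\end{proof}

We add two layers to $G_0$. The \emph{reservoir} is a gate with $M$ vertices, strength $M^{-3}$, and a single input $m_0$ at one cell. There are also $M$ \emph{markets}, each a complete graph on $n_1$ vertices with equal weights. Every market vertex is joined equally to all reservoir vertices, and these edges together weigh $\delta\theta'$ times its edges inside the market. All edges at market vertices are scaled down until they make up a share at most $M^{-3}$ of the weight of each reservoir vertex.

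The parameters are chosen in the order $\varepsilon'$, $\theta'$, $n_1$, $M$. The size is $N=|G_0|+M+Mn_1$, and the degree is at least $k$.

\emph{Part (a).} Consider the modified process in which $G_0$ ignores the reservoir and the reservoir ignores the markets. As $M\to\infty$, its rates differ from the true rates by $O(M^{-2})$ in total, with a constant depending on the other parameters. The two processes can therefore be coupled to agree until time $2\sqrt M$ with probability $1-o(1)$.

In the modified process, $G_0$ is all-$T$ from time $t_0$ on, with probability at least $1-6\varepsilon'$. Each player updates at rate at most $2$. Hence, with probability $1-o(1)$, the reservoir has $x_I\ge\varepsilon e^{-2t_0}/2$ at time $t_0$. After that time it is a gate with $\theta=(0,m_0,0)$.

Put $b_1=2b/(R_T-1)$ and $b_2=b/(16R_T)$. For small $b$ and $\delta$, Eqs.~(\ref{gU}) and~(\ref{gIb}) give
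\begin{equation}\label{three}
\begin{aligned}
g_I&\le-b/2&&\text{if }x_I\ge b_1,\\
g_U&\le-m_0/2&&\text{if }x_I\le3b_1,\\
g_I&\ge b/4&&\text{if }x_U\le a\text{ and }x_I\le b_2.
\end{aligned}
\end{equation}
So within a bounded time, the solution of Eq.~(\ref{ode}) reaches and keeps, in turn, $x_I\le b_1$, $x_U\le a/4$ and $x_I\ge b_2$. By the law of large numbers, the reservoir is close to this set at a fixed time.

For $s=I,U$, the drift of $x_s$ at finite $M$ is $\delta x_s(g_s+o(1))$. Apply Lemma~\ref{barrier} at the three boundaries in Eq.~(\ref{three}). With probability $1-o(1)$, the reservoir then stays in
\[
\{\,b_2/2\le x_I\le3b_1,\ \ x_U\le a\,\}
\]
until time $2\sqrt M$. In this set, the expected number of $U$-players decays at rate at least $\delta m_0/3$. With probability $1-o(1)$, the reservoir contains none at time $\sqrt M$.

In each later unit of time, a given market has a probability bounded below, independently of $M$, that all its players copy the reservoir and do nothing else. This removes $U$ from that market for good. A union bound shows that all markets are free of $U$ at time $2\sqrt M\le N$, with probability $1-o(1)$. This proves (a).

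\emph{Part (b).} Return to the true process at time $2\sqrt M$, when only $I$ and $T$ remain. Whatever happens outside the reservoir, outside players have fitness $1+O(\delta)$. Thus the drift of $x_s$ in the reservoir is at least
\[
\delta x_s\big[(A\x)_s-\phi-m_0-O(\delta)-o(1)\big].
\]
For both $s=I$ and $s=T$, the bracket is at least $b/4$ when $x_s\le b_2$. By Lemma~\ref{barrier}, with probability $1-o(1)$ both frequencies stay above $b_2/4$ until time $e^{cM}$. Stop the process if this fails.

Let $x$ be the frequency of $I$ in one market. Copying inside the market contributes the drift
\[
x(1-x)\big[G(x)+O(\theta'+1/n_1)\big],
\]
where $G=\alpha_{TI}-\alpha_{IT}$ is evaluated with zero inputs. The function $G$ is continuous and has the sign of $F_I-F_T$, which is the sign of $x^*-x$. Copying the reservoir turns each $T$-player into $I$, and each $I$-player into $T$, at rates between two positive multiples of $\theta'$ that do not depend on $n_1$ or $M$.

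Take $\theta'$ small. Then there is $d>0$ such that, for all large $n_1$ and $M$, the drift of $x$ is at least $d$ on $[0,x^*-\varepsilon']$ and at most $-d$ on $[x^*+\varepsilon',1]$. Let $Y$ be the squared distance from $x$ to $[x^*-\varepsilon',x^*+\varepsilon']$. Its drift is at most $-dY+O(1/n_1)$. For $t\in[N,e^{cM}]$, it follows that
\[
\E[\,Y_t;\ \text{not stopped by time }t\,]\le e^{-d(t-2\sqrt M)}+O\big(1/(dn_1)\big).
\]
The mean payoff in the market is $(2R_T-1)x(1-x)+O(\theta'+1/n_1)$, and the markets hold a share $1-O(1/n_1)$ of the population. Average over the markets and apply Markov's inequality. For small $\varepsilon',\theta'$ and large $n_1,M$, this gives the bounds in (b). Finally, $N\le(n_1+2)M$ for large $M$, so the time range has the stated form after decreasing $c$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{appB}

The idea is that the drift of $U$ depends on a player, its partner and its competitor. After integration over time, these three are nearly exchangeable on every network of large degree. This reduces the drift to Eq.~(\ref{key}).

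Let the degree be at least $k$, and put $\gamma=\delta+1/k$. Constants in $O(\cdot)$ depend only on the payoffs. Define
\[
q_{yz}=\frac{w_{yz}+\hat w_y\mathbf 1\{y=z\}}{w_y+\hat w_y},\qquad \pi_y=\frac{w_y+\hat w_y}{\sum_z(w_z+\hat w_z)},\qquad \av h=\sum_y\pi_yh(y).
\]
The kernel $Q=[q_{yz}]$ is reversible with respect to $\pi$. Its powers satisfy $q^{(n)}_{yz}\le1/k$ for $n\ge1$. In all cases of the theorem, $r_{yz}=q_{yz}(1+O(\delta))$ for $y\ne z$.

Let $\chi_s(y)=\mathbf 1\{\xi_y=s\}$, and let $L$ be the generator. The value $\chi_s(y)$ changes at rate $O(\chi_s+Q\chi_s)(y)$, and
\begin{equation}\label{lin}
L\chi_s=Q\chi_s-\chi_s+O(\delta)(\chi_s+Q\chi_s).
\end{equation}
Introduce the pair and triple densities
\[
H_n=\av{\chi_I\,Q^n\chi_U},\qquad
E_s(\n)=\av{Q^{n_1}\chi_I\cdot Q^{n_2}\chi_U\cdot Q^{n_3}\chi_s},
\]
where $\n=(n_1,n_2,n_3)$ has at most one zero entry. Write $|\n|=n_1+n_2+n_3$. We have $H_0=0$ and, by reversibility, $\sum_sE_s(\n)=H_{n_1+n_2}$.

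\emph{Step 1: the drift of $U$.} Put $h=F-1$, and let $\ell=1$ for PC and BD, and $\ell=2$ for IM and DB. Reversibility gives
\[
L\av{\chi_U}=\begin{cases}
\sum_{y,z}\pi_yq_{yz}\tanh\!\big(\tfrac\delta2(f_z-f_y)\big)\big(\chi_U(z)-\chi_U(y)\big),&\text{PC},\\[3pt]
\av{h\,(\chi_U-Q\chi_U)},&\text{BD},\\[3pt]
\big\langle\big(Q(h\chi_U)-Qh\cdot Q\chi_U\big)/QF\big\rangle,&\text{IM, DB}.
\end{cases}
\]
The diagonal of $A$ vanishes, so $f=(1+O(1/k))\tilde f$, where
\[
\tilde f=\chi_I\big((R_T-1)Q\chi_T-Q\chi_U\big)+(R_T\chi_T+R_U\chi_U)\,Q\chi_I=O(\chi_I+Q\chi_I).
\]
In each case it follows that
\begin{equation}\label{drift}
L\av{\chi_U}=\delta\,\Gamma+O(\delta\gamma)(H_1+H_2+H_3),\qquad \Gamma=\av{\tilde f\,(\chi_U-Q^\ell\chi_U)}.
\end{equation}
Substituting $\tilde f$ gives
\begin{equation}\label{Gamma}
\Gamma=R_U\sum_sE_s(1,0,\ell)-(R_T-1)E_T(0,\ell,1)+E_U(0,\ell,1)-R_TE_T(1,\ell,0)-R_UE_U(1,\ell,0).
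\end{equation}

\emph{Step 2: equations for the densities.} Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be the unit vectors. For $n\ge1$, and for $\n$ as above, we claim that
\begin{align}
LH_n&=2(H_{n+1}-H_n)+O(\gamma)(H_1+H_n+H_{n+1}),\label{LH}\\
LE_s(\n)&=\sum_{i=1}^3E_s(\n+\mathbf u_i)-3E_s(\n)+O(\gamma)\sum_{j\le|\n|+1}H_j.\label{LE}
\end{align}
Expand the change of each product under an update at a vertex $z$. By Eq.~(\ref{lin}), the terms with one changed factor give the main terms and errors of the stated size.

Terms in which the first two factors both change require $z$ to switch between $I$ and $U$. This happens at rate $O(\chi_IQ\chi_U+\chi_UQ\chi_I)(z)$. Since
\[
\sum_y\pi_yq^{(n_1)}_{yz}q^{(n_2)}_{yz}=\pi_zq^{(n_1+n_2)}_{zz}\le\pi_z/k,
\]
their total is $O(H_1/k)$. This proves Eq.~(\ref{LH}).

Next consider terms in which only the first and third factors change. At least one of $n_1,n_3$ is positive, so
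\[
q^{(n_1)}_{yz}q^{(n_3)}_{yz}\le\big(q^{(n_1)}_{yz}+q^{(n_3)}_{yz}\big)/k .
\]
The value $\chi_I(z)$ changes at rate $O(\chi_I+Q\chi_I)(z)$. These terms therefore total
\[
O(1/k)\,\big(H_{n_1+n_2}+H_{n_1+n_2+1}+H_{n_2+n_3}+H_{n_2+n_3+1}\big).
\]
The second and third factors are treated in the same way. This proves Eq.~(\ref{LE}).

\emph{Step 3: integration over time.} For a function $W$ that vanishes on monomorphic states, put $\overline W=\int_0^\infty\E\,W(\xi(t))\,dt$. This is finite because the absorption time has finite mean. Dynkin's formula gives
\[
\overline{LW}=-\E\,W(\xi(0)),\qquad \overline{L\av{\chi_U}}=\rho_U-x_U .
\]
Fix a large integer $J$. Integrating Eq.~(\ref{LH}) and dropping the nonpositive initial term gives
\[
\overline H_{n+1}\le(1+O(\gamma))\overline H_n+O(\gamma)\overline H_1 .
\]
Thus, if $\gamma$ is small enough in terms of $J$,
\begin{equation}\label{Hbound}
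\overline H_n\le2\overline H_1\qquad\text{for }n\le J+4.
\end{equation}
The integrated equation for $n=1$ also gives $\E H_1(\xi(0))\le3\overline H_1$. By exchangeability, $\E H_1(\xi(0))\ge(1-1/k)x_{IU}$. Hence
\begin{equation}\label{xIU}
x_{IU}\le6\overline H_1 .
\end{equation}

Let $x_{IUs}$ be the initial probability that three distinct vertices carry $I$, $U$ and $s$. The three vertices sampled in $E_s(\n)$ are distinct except with probability at most $3/k$. Therefore
\[
\E\,E_s(\n)(\xi(0))=x_{IUs}+O(x_{IU}/k).
\]
For $|\n|\le J+2$, integrating Eq.~(\ref{LE}) and using Eqs.~(\ref{Hbound}) and~(\ref{xIU}) now gives
\begin{equation}\label{harm}
\overline{E_s}(\n)=\frac13\sum_{i=1}^3\overline{E_s}(\n+\mathbf u_i)+\frac{x_{IUs}}3+O(\gamma J)\,\overline H_1 .
\end{equation}

\emph{Step 4: approximate exchangeability.} Let $S_J$ be the sum of $J$ independent unit vectors, each uniform on $\{\mathbf u_1,\mathbf u_2,\mathbf u_3\}$. Iterating Eq.~(\ref{harm}) from a point with $|\n|=\ell+1$ yields
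\[
\overline{E_s}(\n)=\E\,\overline{E_s}(\n+S_J)+\frac{Jx_{IUs}}3+O(\gamma J^2)\,\overline H_1 .
\]
By Eq.~(\ref{Hbound}), $0\le\overline{E_s}(\n+S_J)\le2\overline H_1$.

If $|\n'|=|\n|$, the laws of $\n+S_J$ and $\n'+S_J$ are at total variation distance $O(J^{-1/2})$. Indeed, $\n$ and $\n'$ differ by a bounded number of shifts $\mathbf u_i-\mathbf u_j$. Given the remaining coordinate, each is a unit shift of a symmetric binomial variable.

The term $Jx_{IUs}/3$ is the same for $\n$ and $\n'$. Put $e_s=\overline{E_s}(1,0,\ell)$. For each triple $\n$ in Eq.~(\ref{Gamma}), we conclude that
\[
\overline{E_s}(\n)=e_s+O(J^{-1/2}+\gamma J^2)\,\overline H_1 .
\]

\emph{Step 5: conclusion.} Integrate Eq.~(\ref{drift}) and substitute into Eq.~(\ref{Gamma}):
\[
\frac{\rho_U-x_U}{\delta}=R_Ue_I+(R_U-2R_T+1)e_T+e_U+O(J^{-1/2}+\gamma J^2)\,\overline H_1 .
\]
The $e_s$ are nonnegative and sum to $\overline H_1$. Choose $J$ large and then $\gamma$ small, both depending only on the payoffs. The right-hand side is then at least $\frac12\min\{1,R_U-2R_T+1\}\,\overline H_1$. Equation~(\ref{xIU}) completes the proof. \qed

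\begin{thebibliography}{99}
\bibitem{berg} J. Berg, J. Dickhaut, K. McCabe, Trust, reciprocity, and social history, Games Econ. Behav. 10 (1995) 122--142.
\bibitem{ohtsuki} H. Ohtsuki, M. A. Nowak, The replicator equation on graphs, J. Theor. Biol. 243 (2006) 86--97.
\bibitem{cdp} J. T. Cox, R. Durrett, E. A. Perkins, Voter model perturbations and reaction diffusion equations, Ast\'erisque 349 (2013).
\bibitem{chenrep} Y.-T. Chen, The replicator equation in stochastic spatial evolutionary games, arXiv:2010.06025.
\bibitem{chen} Y.-T. Chen, Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs, Ann. Appl. Probab. 23 (2013) 637--664.
\bibitem{allen} B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, M. A. Nowak, Evolutionary dynamics on any population structure, Nature 544 (2017) 227--230.
\bibitem{mcavoy} A. McAvoy, B. Allen, Fixation probabilities in evolutionary dynamics under weak selection, J. Math. Biol. 82 (2021) 14.
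\bibitem{abbass} H. Abbass, G. Greenwood, E. Petraki, The $N$-player trust game and its replicator dynamics, IEEE Trans. Evol. Comput. 20 (2016) 470--474.
\bibitem{chica} M. Chica, R. Chiong, M. Kirley, H. Ishibuchi, A networked $N$-player trust game and its evolutionary dynamics, IEEE Trans. Evol. Comput. 22 (2018) 866--878.
\bibitem{kumar} A. Kumar, V. Capraro, M. Perc, The evolution of trust and trustworthiness, J. R. Soc. Interface 17 (2020) 20200491.
\bibitem{lim} I. S. Lim, N. Masuda, To be a truster or not to be: evolutionary dynamics of a symmetric $N$-player trust game in well-mixed and networked populations, arXiv:2411.14845.
\bibitem{wang} C. Wang, Evolution of trust in structured populations, arXiv:2309.06636.
\bibitem{pavlo} A. Pavlogiannis, J. Tkadlec, K. Chatterjee, M. A. Nowak, Construction of arbitrarily strong amplifiers of natural selection using evolutionary graph theory, Commun. Biol. 1 (2018) 71.
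\bibitem{svoboda} J. Svoboda, K. Chatterjee, Density amplifiers of cooperation for spatial games, Proc. Natl. Acad. Sci. USA 121 (2024).
\bibitem{chowdhury} A. Chowdhury, Protected domains and cooperative invasion on weighted networks, arXiv:2609.10463.
\bibitem{ibsen} R. Ibsen-Jensen, K. Chatterjee, M. A. Nowak, Computational complexity of ecological and evolutionary spatial dynamics, Proc. Natl. Acad. Sci. USA 112 (2015) 15636--15641.
\bibitem{constable} G. W. A. Constable, T. Rogers, A. J. McKane, C. E. Tarnita, Demographic noise can reverse the direction of deterministic selection, Proc. Natl. Acad. Sci. USA 113 (2016) E4745--E4754.
\bibitem{tarnita} C. E. Tarnita, N. Wage, M. A. Nowak, Multiple strategies in structured populations, Proc. Natl. Acad. Sci. USA 108 (2011) 2334--2337.
\bibitem{kurtz73} T. G. Kurtz, A limit theorem for perturbed operator semigroups with applications to random evolutions, J. Funct. Anal. 12 (1973) 55--67.
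\bibitem{kurtz70} T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, J. Appl. Probab. 7 (1970) 49--58.
\end{thebibliography}

\end{document}
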